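\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}

\title{Gauge fixing in random deep neural networks:\\ an area law and string breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layerwise permutation symmetry of a fully-connected network makes it a lattice gauge theory with group $S_N$. We ask how stably this gauge can be fixed. A gauge fixing names the neurons of each layer using only the weights and biases. We determine the largest expected fraction of names that any such rule preserves when independent Gaussian parameters undergo Ornstein--Uhlenbeck noise for a time $t$. We assume at least two hidden layers of large width $N$, and input and output layers whose widths are either $N$ or bounded. Up to a constant factor and an arbitrarily small relative error in the exponent, the optimal fraction is $N^{-\tanh(\mu t/2)}$, uniformly in $t$ and in the depth. Here $\mu=\min(r,\log\log N/\log\log\log N)$, and $r$ is the distance from the layer to the nearest input or output of width $N$. Near such a boundary the answer thus depends only on the area $rt$ and is attained by Wilson lines. Further away the string breaks, and local clusters of weights do better. The upper bound follows from a logarithmic Sobolev inequality for gauge-covariant fields, whose constant improves on the Gaussian one by the factor $\mu$.
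\end{abstract}

\section{Introduction}

Field theory has become a standard language for wide neural networks. In the \emph{NN/QFT correspondence}, an ensemble of networks defines a Euclidean theory whose interactions are controlled by the inverse width \cite{HMS,RYH,GJ}. Jefferson and Ramakrishnan \cite{JR} recently built the permutation symmetry of the hidden layers into this description. Layers become lattice sites, weight matrices become link variables, and the freedom to relabel the $N$ neurons of any one layer becomes an $S_N$ gauge symmetry. They compute gauge-invariant correlators at initialization, and point out that letting the weights evolve would add a time direction to the lattice.

This raises the question of whether the gauge can be fixed. In Yang--Mills theory the obstruction to doing so continuously is the Gribov problem \cite{Gribov,Singer}. For a network, fixing the gauge means giving the neurons names that do not depend on the order in which they are stored. This is done in machine learning by sorting the biases \cite{DEM}, or by aligning with a reference network \cite{AHS,Gupta}; see \cite{Terin} for the analogous treatment of rescaling symmetries. Such names are useful only if they survive a small change of the weights. We therefore ask how long the best possible names last, and how this depends on the position of the layer in the lattice.

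Two earlier results come closest. Dym, Lawrence and Siegel \cite{DLS} showed that permutations of point clouds admit no continuous canonicalization in dimension two or more. This topological statement does not say how many names are lost. Bogdanov and Mossel \cite{BM} found the best probability with which two parties can extract the same label from noisy copies of a string. The Gaussian form of their argument shows that at most a fraction $N^{-\tanh(t/2)}$ of the names survives when the parameters have correlation $e^{-t}$. That bound makes no use of the lattice, and is the same in every layer. The literature on matching correlated graphs, e.g., \cite{DCKG,BCLSS,MWXY}, treats a different problem, in which one algorithm sees both copies.

In this work, we find the optimal exponent in every layer, for Gaussian networks with at least two hidden layers whose input and output have width $N$ or bounded width. The bound of \cite{BM} turns out to be sharp only next to a boundary of width $N$. At distance $r$ from such a boundary, the time $t$ must be replaced by the area $rt$. This continues up to $r\approx\log\log N/\log\log\log N$, after which the exponent stops growing. The upper bound holds for all measurable gauge fixings, with no assumption of locality or efficiency.

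The proof draws on several known ideas. Connected subgraph counts behave like independent Gaussians \cite{Janson}, and they have been used as vertex signatures in \cite{BCLSS,MWXY}. That symmetry can improve inequalities for influences goes back to Bourgain and Kalai \cite{BK}, and the separation of a few exceptional coordinates is familiar from global hypercontractivity \cite{FKLM,KLM}. The new ingredients are an inequality for the information shared by a neuron and its name, a bound that charges each connected piece of a diagram only once, and an average over cuts of the lattice that gives the sharp constant.

We state the problem and the main theorem in sec.~\ref{sec:setup}, where we also set up the diagrammatic notation. In sec.~\ref{sec:lower} we construct the optimal gauges. In sec.~\ref{sec:upper} we show that no gauge does better, and sec.~\ref{sec:discussion} discusses the scope of the result. The hypercontractive estimate needed in sec.~\ref{sec:upper} is proved in appendices \ref{sec:pieces} and \ref{sec:hubs}.

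\section{The gauge symmetry revisited: naming the neurons}\label{sec:setup}

Consider a fully-connected network with layers $0,\ldots,L+1$, where $W_\ell$ connects layer $\ell-1$ to layer $\ell$, and $b_\ell$ is the bias of layer $\ell$. The hidden layers $1,\ldots,L$ have width $N$, and $L\geq2$. Each of the two boundary layers is either \emph{wide}, meaning of width $N$, or \emph{narrow}, meaning of width at most a constant $k_0$. The output layer may be absent. As in \cite{JR}, the parameters are independent centered Gaussians. We rescale them to unit variance and collect them in a vector $\theta$. The gauge group acts by
\begin{equation}
W_\ell\mapsto P_\ell W_\ell P_{\ell-1}^{\mathsf T}~,\qquad b_\ell\mapsto P_\ell b_\ell~,\qquad P_1,\ldots,P_L\in S_N~,
\end{equation}
with $P_0$ and $P_{L+1}$ equal to the identity.

A \emph{gauge fixing} is a measurable choice of permutations $\pi_1(\theta),\ldots,\pi_L(\theta)$ such that $\pi_\ell(P\theta)=\pi_\ell(\theta)P_\ell^{-1}$ almost everywhere. The network $\pi(\theta)\theta$ then depends only on the gauge orbit of $\theta$. We call $\pi_\ell(\theta)i$ the \emph{name} of neuron $i$. Rules based on the activations on a fixed dataset are included, since these are functions of $\theta$. Neither the activation function nor the lattice spacing of \cite{JR} will therefore enter.

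For the time direction we take the Langevin dynamics that preserves the ensemble, i.e., weight decay plus white noise. After time $t$ the parameters are
\begin{equation}
\theta'=e^{-t}\theta+\sqrt{1-e^{-2t}}\,\tilde\theta~,
\end{equation}
with $\tilde\theta$ an independent copy of $\theta$. The best possible fraction of surviving names in layer $\ell$ is
\begin{equation}
\cF_\ell(t)=\sup_\pi\frac1N\,\E\,\#\{i:\pi_\ell(\theta)i=\pi_\ell(\theta')i\}~.
\end{equation}
In gauge theory language, we are maximizing the normalized trace of the temporal link $\pi_\ell(\theta')\pi_\ell(\theta)^{-1}$. Each $\pi_\ell$ can be chosen separately, so all layers can be optimized at once.

Let $r$ be the distance from layer $\ell$ to the nearest wide boundary layer, with $r=\infty$ if there is none, and set
\begin{equation}
r_*=\frac{\log\log N}{\log\log\log N}~,\qquad\mu=\min(r,r_*)~.
\end{equation}

\begin{theorem}\label{thm:main}
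Fix $\eps\in(0,1)$ and $k_0$. There are $c>0$ and $N_0$ such that for all $N\geq N_0$, $L\geq2$, $1\leq\ell\leq L$ and $t>0$,
\begin{equation}\label{eq:main}
c\,N^{-(1+\eps)\tanh(\mu t/2)}\;\leq\;\cF_\ell(t)\;\leq\;N^{-(1-\eps)\tanh(\mu t/2)}~.
\end{equation}
Along any sequence with $N\to\infty$, we have $\cF_\ell(t)\to1$ if and only if $\mu t\log N\to0$, and $\cF_\ell(t)\to0$ if and only if $\mu t\log N\to\infty$.
\end{theorem}

To interpret this, suppose that the nearest wide boundary is the input. Let $\mathcal W=N^{-r/2}W_\ell\cdots W_1$ be the Wilson line joining it to layer $\ell=r$. The rectangular Wilson loop that this line sweeps out in time $t$ is
\begin{equation}
w=\frac1N\,\E\,\mathrm{tr}\big[\mathcal W(\theta)\mathcal W(\theta')^{\mathsf T}\big]=e^{-rt}~,
\end{equation}
and for $r\leq r_*$ the exponent in \eqref{eq:main} is $(1-w)/(1+w)$. This is the \emph{area law} of the title. By \emph{string breaking} we mean the saturation at $r=r_*$, beyond which names last for a time of order $1/(r_*\log N)$.

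Throughout, $\eps$ is small and fixed, $N$ is large, and $o(1)$ terms are uniform in $L,\ell,t$. It suffices to prove \eqref{eq:main} with $O(\eps)$ in place of $\eps$. We write $\|\cdot\|_p$ for Gaussian $L^p$ norms, $|\cdot|_q$ for $\ell^q$ norms, and $|\cdot|$ for the Euclidean norm. We use the following standard inequalities, for $p,q\geq2$:
\begin{gather}
\|f\|_p\leq(p-1)^{k/2}\|f\|_2~,\qquad\|x+\sigma Z\|_p^2\leq x^2+(p-1)\sigma^2~,\label{eq:nelson}\\
\|F-\E F\|_p\leq C\sqrt p\,\big\||\nabla F|\big\|_p~,\label{eq:pisier}\\
\E|y+Y|_q^2\leq|y|_q^2+(q-1)\,\E|Y|_q^2~.\label{eq:smooth}
\end{gather}
In \eqref{eq:nelson}, which is hypercontractivity \cite{Nelson}, $f$ is a polynomial of degree at most $k$ and $Z$ is a standard Gaussian. With H\"older's inequality it also gives $\|f\|_2\leq3^k\|f\|_1$. In \eqref{eq:pisier}, $F$ is a locally Lipschitz function of standard Gaussians \cite{Pisier}. In \eqref{eq:smooth}, $y$ is a fixed vector and $Y$ is a centered random vector \cite{Pinelis}.

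\subsection{Diagrams and their Fock space}\label{sec:fock}

We view neurons as vertices and weights as edges. A bias is an edge to one extra vertex $*$. A \emph{diagram} $\n=(n_e)$ is a multiset of edges, of size $|\n|=\sum n_e$. Degrees of vertices count multiplicities. The products $H_\n=\prod_eH_{n_e}(\theta_e)$ of normalized Hermite polynomials form an orthonormal basis. The noise semigroup is $T_t=e^{-t\cN}$, where $\cN H_\n=|\n|H_\n$ and $\E[f\cN g]=\E[\nabla f\cdot\nabla g]$.

We will repeatedly work in the following \emph{rooted setting}. We keep some subset of the edges, and declare some of their endpoints to be \emph{roots}, in any number. The other endpoints are \emph{movable}. They lie in at most $\log N$ hidden layers, with at least $N/2$ in each, and the edge set is preserved by permuting them within layers. ``Invariant'' refers to these permutations.

A diagram splits into \emph{pieces}. Each connected component of the graph induced on its movable vertices forms one piece, together with its edges to the roots. Each edge between two roots, counted with multiplicity, is a piece by itself. The orbit $\beta$ of a piece is its \emph{type}, and $e_\beta$ is its size. An orbit $\cO$ of diagrams is specified by the number $m_\beta$ of pieces of each type. The functions
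\begin{equation}
X_\cO=(\#\cO)^{-1/2}\sum_{\n\in\cO}H_\n
\end{equation}
are an orthonormal basis of the invariants. At the polylogarithmic sizes used below, every multiset of types occurs. We may therefore define $a_\beta^\dagger X_\cO=\sqrt{m_\beta+1}\,X_{\cO+\beta}$, and its adjoint $a_\beta$. The next lemma is an operator form of the central limit theorem of \cite{Janson}.

\begin{lemma}\label{lem:fock}
Let $e_\beta\leq\log\log N$, and set $D_\beta=e_\beta^{-1}\nabla X_\beta\cdot\nabla$. For invariant $f$ of degree at most $(\log N)^3$,
\begin{equation}
\|(X_\beta-a_\beta-a_\beta^\dagger)f\|_2+\|(D_\beta-a_\beta)f\|_2\leq N^{-1/2+o(1)}\|f\|_2~.
\end{equation}
\end{lemma}

\begin{proof}
For an edge between two roots, both terms vanish. Otherwise fix a diagram $\mathbf p\in\beta$, with set of movable vertices $V$ and $v=\#V\leq e_\beta+1$. Let $f,g$ be invariant, of norm one and degree at most $K=2(\log N)^3$. By invariance,
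\[
\E[gX_\beta f]=(\#\beta)^{1/2}\,\E[gH_{\mathbf p}f]~,\qquad\#\beta\leq N^v~.
\]
Write $f=\sum_{A\subseteq V}f^A$, where the diagrams of $f^A$ meet $V$ exactly in $A$, and similarly $g=\sum_Bg^B$. A diagram has at most $2K$ vertices, so invariance gives $\|f^A\|_2^2\leq(4K/N)^{\#A}$. Expanding $H_{\mathbf p}$ in the ladder operators of single edges shows that multiplication by it has norm at most $(2\sqrt{K+e_\beta})^{e_\beta}=N^{o(1)}$ in these degrees.

The term $\E[g^BH_{\mathbf p}f^A]$ receives contributions only when each edge of $\mathbf p$ occurs in one of the other two diagrams. Hence $A\cup B=V$. If $A\cap B\neq\emptyset$, then $\#A+\#B\geq v+1$, and all such terms together contribute at most $N^{-1/2+o(1)}$. If $A\cap B=\emptyset$, no edge of $\mathbf p$ joins $A$ to $B$, so one of them is empty by connectedness.

The term with $A=\emptyset$ connects $f=X_\cO$ only to $g=X_{\cO+\beta}$. Let $\rho\geq1-4vK/N$ be the fraction of diagrams in $\cO$ that avoid $V$. Double counting gives $(m_\beta+1)\,\#(\cO+\beta)=\rho\,\#\cO\,\#\beta$, so the matrix element is $\sqrt{\rho(m_\beta+1)}$. This term is thus $a_\beta^\dagger$, up to an operator of norm $N^{-1+o(1)}$. The term with $B=\emptyset$ is its adjoint. This proves the first estimate. The second follows from the identities
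\[
2e_\beta D_\beta=e_\beta X_\beta-[\cN,X_\beta]~,\qquad[\cN,a_\beta+a_\beta^\dagger]=e_\beta(a_\beta^\dagger-a_\beta)~.\qedhere
\]
\end{proof}

\section{Gauges from Wilson lines and screened charges}\label{sec:lower}

We prove the lower bound in two steps. We first attach a vector to each neuron, and then convert these vectors into names.

\subsection{Signatures}

A \emph{signature of degree $d$} is a family of vectors $x_i(\theta)$, indexed by the neurons of layer $\ell$, with the following properties. It is covariant, $x_{P_\ell i}(P\theta)=x_i(\theta)$. Its components contain only diagrams of size $d$, and $\E|x_i|^2=1$. Finally, writing $x_i'=x_i(\theta')$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:good}
|x_i|,\,|x_i'|=1+o(1)~,\qquad x_i\cdot x_j,\;x_i'\cdot x_j',\;x_i\cdot x_j'=o(1)\qquad\text{for all }i\neq j~.
\end{equation}
Since $T_tx_i=e^{-dt}x_i$, any signature satisfies
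\begin{equation}\label{eq:drift}
\E|x_i-x_i'|^2=2(1-e^{-dt})~.
\end{equation}

\subsubsection*{Regime I: $r\leq r_*$}

Take $x_i$ to be row $i$ of the Wilson line $\mathcal W$. If the nearest wide boundary is the output, use column $i$ of $N^{-r/2}W_{L+1}\cdots W_{\ell+1}$. The degree is $r$. To check \eqref{eq:good}, start from the coordinate vectors and apply one matrix at a time. Given the previous step, each new inner product is an average of $N$ independent products of two Gaussians. Its mean is the old inner product, multiplied by $e^{-t}$ if exactly one vector is primed. As long as the old norms are at most $2$, Bernstein's inequality bounds the deviation by $N^{-1/3}$, except with probability $2e^{-cN^{1/3}}$. A union bound over pairs and steps gives \eqref{eq:good}.

\subsubsection*{Regime II: $r>r_*$}

Here we screen the neuron with a cluster of edges in a single weight matrix, joining layer $\ell$ to a neighbouring hidden layer. Let $i$ be the only root, and put $d=\lceil(1+\eps)r_*\rceil$ and $v=\lfloor d/\log d\rfloor$. Take a path that starts at $i$ and passes through $v$ movable vertices in each of the two layers. Add $d-2v$ of the remaining $(v-1)^2$ edges among these vertices. The result is a single piece without repeated edges. The number of types so obtained is at least
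\[
\frac1{(v!)^2}\binom{(v-1)^2}{d-2v}\geq d^{(1-o(1))d}=(\log N)^{1+\eps-o(1)}~.
\]
Choose $m=\lceil\log N\,(\log\log N)^2\rceil$ of them, and let $x_i$ have components $m^{-1/2}X_\beta$, rooted at $i$.

To check \eqref{eq:good}, fix $i\neq j$. Put $Y=\sqrt m\,(x_i,x_j)\in\mathbb R^{2m}$ and $\Gamma_{kl}=\nabla Y_k\cdot\nabla Y_l$. A fraction $O(d/N)$ of the diagrams in $x_i$ passes through $j$, and vice versa. Hence, up to $N^{-1/2+o(1)}$ in $L^2$, the $Y_k$ are the functions $X_\beta$ of $2m$ distinct types with root set $\{i,j\}$. Lemma \ref{lem:fock} then gives $\|\Gamma_{kl}-d\,\delta_{kl}\|_1\leq N^{-1/2+o(1)}$. Let $p=2\lceil\log N\rceil$. By \eqref{eq:nelson} the same bound holds in $L^p$, so the operator norm $\|\Gamma\|_{\rm op}$ is at most $2d$ in $L^p$.

The gradient of $|Y|$ has length at most $\|\Gamma\|_{\rm op}^{1/2}$. Thus \eqref{eq:pisier} gives $\big\||Y|\big\|_{2p}\leq\sqrt{2m}+C\sqrt{pd}=O(\sqrt m)$. For $Q=|x_i|^2$ or $Q=x_i\cdot x_j$ we have $|\nabla Q|\leq2m^{-1}|Y|\,\|\Gamma\|_{\rm op}^{1/2}$, and therefore
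\[
\|Q-\E Q\|_p=O\big(\sqrt{pd/m}\big)=o(1)~.
\]
The two means are $1$ and $o(1)$. Moreover, $\E(x_i\cdot x_j')^p\leq\E(x_i\cdot x_j)^p$ by Wick's theorem, because the components are sums of ordinary monomials with positive coefficients. A random variable exceeds $e^2$ times its $L^p$ norm with probability at most $N^{-4}$, so a union bound gives \eqref{eq:good}.

In both regimes we have a signature of degree $d\leq(1+2\eps)\mu$.

\subsection{From signatures to names}

We combine the uniquely covered regions of \cite{BM} with the correlated rounding of \cite{KT}. Let $\gamma$ be the standard Gaussian measure on the space of signatures, and let $\Psi(y)=\Pr(Z>y)$. With $\hat x_i=x_i/|x_i|$ and $\Lambda=\sqrt{2(1+\eps)\log N}$, define
\[
B_i=\{z:z\cdot\hat x_i>\Lambda\}~,\qquad C_i=B_i\setminus\bigcup_{j\neq i}B_j~.
\]
For each name $\alpha=1,\ldots,N$, draw once and for all an infinite sequence of independent points from $\gamma$. Process the names in order. Give $\alpha$ to the unnamed neuron whose set $C_i$ is hit first by its sequence. If some $C_i$ has measure zero, sort by bias instead. This is a gauge fixing for almost every choice of the sequences. Its average performance is therefore a lower bound on $\cF_\ell(t)$.

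Condition on $\theta,\theta'$ satisfying \eqref{eq:good}, and use primes for the sets built from $\theta'$. We have $\gamma(B_i\cap B_j)\leq e^{-(1-o(1))\Lambda^2}$, and hence $\gamma(C_i)=(1-o(1))\Psi(\Lambda)$, and likewise for $C_i'$. Put
\[
\chi_i=\frac{\gamma(C_i\cap C_i')}{\Psi(\Lambda)}~,\qquad s_i=\hat x_i\cdot\hat x_i'~,\qquad\tau_i=\frac{1-s_i}{1+s_i}~.
\]
Suppose that $s_i\geq0$. Conditioning on $z\cdot\hat x_i$ gives
\[
\gamma(B_i\cap B_i')\geq\Psi(\Lambda)\Psi(\Lambda\sqrt{\tau_i})=e^{-(1+\tau_i+o(1))\Lambda^2/2}~.
\]
On $B_i\cap B_i'$, the component of $z$ along $\hat x_i+\hat x_i'$ exceeds $\Lambda\sqrt{1+\tau_i}$. This direction is almost orthogonal to all other signatures. The intersection with a further $B_j$ or $B_j'$ thus has measure at most $e^{-(2+\tau_i-o(1))\Lambda^2/2}$, which is smaller by a factor $N^{-1-\eps+o(1)}$. Summing over $j$,
\begin{equation}\label{eq:chi}
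\chi_i\geq(1-o(1))\frac{\gamma(B_i\cap B_i')}{\Psi(\Lambda)}\geq\tfrac12\Psi(\Lambda\sqrt{\tau_i})~.
\end{equation}

In each of the first $\lfloor N/8\rfloor$ steps, neuron $i$ is named in a given copy with probability at most $2/N$. At each of these steps it is therefore still unnamed in both copies with probability at least $1/2$. It then receives the current name in both with probability at least $\chi_i/(2N)$. Altogether it keeps its name with probability at least $\chi_i/40$.

By \eqref{eq:drift} and Markov's inequality, with probability at least $\eps/2$ both \eqref{eq:good} and $|x_i-x_i'|^2\leq2(1+\eps)(1-e^{-dt})$ hold. Since $2(1-s_i)\leq|x_i-x_i'|^2/(|x_i||x_i'|)$, we then have $1-s_i\leq(1+2\eps)(1-e^{-dt})$. If $e^{-dt}\geq2\eps$, this gives $s_i\geq0$ and $\tau_i\leq(1+O(\eps))\tanh(dt/2)$. The lower bound in \eqref{eq:main} now follows from \eqref{eq:chi}, the estimate $\Psi(y)\geq c_\eps e^{-(1+\eps)y^2/2}$, and the concavity of $\tanh$. If $e^{-dt}<2\eps$, then $\tanh(dt/2)\geq1-4\eps$, and it suffices to use $\cF_\ell(t)\geq1/N$. This holds for every gauge, because $\E[fT_tf]\geq(\E f)^2$.

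Finally, suppose that $\mu t\log N\to0$. Then $\Lambda^2(1-s_i)\to0$ in probability. Given $z\in B_i$, the rescaled overshoot $\Lambda(z\cdot\hat x_i-\Lambda)$ converges to an exponential variable, while $\Lambda z\cdot(\hat x_i-\hat x_i')\to0$. By \eqref{eq:chi}, the average $\bar\chi$ of the $\chi_i\leq1$ therefore tends to $1$ in probability.

Let $M_\alpha$ count the names among the first $\alpha$ that go to different neurons in the two copies. The sets $A,A'$ of unnamed neurons have size $N-\alpha$, and $\#(A\setminus A')\leq M_\alpha$. Put $y=(N-\alpha)^{-1}\sum_{i\in A\cap A'}\chi_i$. The next name agrees with probability at least $y/(2-y)\geq1-2(1-y)$. Given $\theta,\theta'$, we thus have
\[
\E M_{\alpha+1}\leq\E M_\alpha+\frac2{N-\alpha}\big(\E M_\alpha+N(1-\bar\chi)\big)~.
\]
For fixed $\delta>0$ and $\alpha\leq(1-\delta)N$, iterating gives $\E M_\alpha\leq e^{2/\delta}N(1-\bar\chi)$. Letting $N\to\infty$ and then $\delta\to0$ shows that $\cF_\ell(t)\to1$. The other limit statements in theorem \ref{thm:main} follow from \eqref{eq:main}.

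\section{A covariant logarithmic Sobolev inequality}\label{sec:upper}

The upper bound cannot come from a larger spectral gap, since the bias of a neuron is covariant and has degree one. A wide or deep network also has many gauge-invariant functions of degree one. These supply stable random labels, but the labels are the same for every neuron. We therefore measure the information that a name carries about the neuron.

Call a matrix $g_{i\alpha}(\theta)$ \emph{covariant} if $g_{P_\ell i,\alpha}(P\theta)=g_{i\alpha}(\theta)$, where $i$ is a neuron of layer $\ell$ and $\alpha\in\{1,\ldots,N\}$. If $\E\sum g_{i\alpha}^2=1$, then $g^2$ times the Gaussian measure is the law of a random triple $(i,\alpha,\theta)$. We write $I$ for mutual information, and $\cE(g)=\E\sum|\nabla g_{i\alpha}|^2$.

\begin{theorem}\label{thm:lsi}
Fix $\eps\in(0,1)$ and $k_0$. For all large $N$, uniformly in $L$ and $\ell$, every smooth, normalized, covariant $g$ satisfies
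\begin{equation}\label{eq:lsi}
I(i;\alpha\,|\,\theta)\leq\frac{2}{(1-\eps)\mu}\,\cE(g)+\eps\log N~.
\end{equation}
\end{theorem}

The Gaussian inequality of Gross \cite{Gross} gives only $2\cE(g)$ on the right-hand side. We first explain why \eqref{eq:lsi} suffices, and then prove it.

\subsection{From information to stability}

We follow the semigroup method of \cite{Gross}, with a norm adapted to mutual information. It is a form of the R\'enyi dependence measure of \cite{LP}. For a nonnegative $N\times N$ matrix $f$ and $0\leq\kappa<1/2$, define
\begin{equation}\label{eq:nu}
\log\nu_\kappa(f)=\max_\varrho\Big[\sum_{i,\alpha}\varrho_{i\alpha}\log f_{i\alpha}+\tfrac12\mathsf H(\varrho)-\kappa I(\varrho)\Big]~.
\end{equation}
Here $\varrho$ runs over probability distributions on pairs $(i,\alpha)$, with entropy $\mathsf H$ and mutual information $I$. Note that $\nu_0(f)^2=\sum f_{i\alpha}^2$, and that $\nu_\kappa^2=N^{1-2\kappa}$ for a permutation matrix.

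The last two terms in \eqref{eq:nu} equal $(\frac12-\kappa)\mathsf H(\varrho)+\kappa\mathsf H(i|\alpha)+\kappa\mathsf H(\alpha|i)$, which has negative definite Hessian. For positive $f$, the maximizer is therefore unique, lies in the interior, and is smooth in $(f,\kappa)$. The stationarity condition reads
\begin{equation}\label{eq:stat}
f=g\,e^{\kappa\iota}~,\qquad g=\nu_\kappa(f)\sqrt\varrho~,\qquad\iota_{i\alpha}=\log\frac{\varrho_{i\alpha}}{\varrho_i\varrho_\alpha}~,
\end{equation}
where $\varrho_i,\varrho_\alpha$ are the marginals.

Given a gauge fixing, let $\Pi_{i\alpha}(\theta)$ indicate that neuron $i$ has name $\alpha$. Put $\mu'=(1-\eps)\mu$. For $\delta>0$ and $0\leq s\leq t/2$, set
\[
f_s=T_{s+\delta}\Pi+\delta~,\qquad2\kappa(s)=\tanh\big(\mu'(t/2-s)\big)~,\qquad J(s)=\E\,\nu_{\kappa(s)}(f_s)^2~.
\]
The entries of $f_s$ lie in $[\delta,1+\delta]$ and have bounded derivatives, which justifies the calculation below. The matrix $g$ in \eqref{eq:stat} is covariant by uniqueness of the maximizer. Differentiating \eqref{eq:nu} at the maximizer and integrating by parts,
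\begin{equation}\label{eq:flow}
\begin{aligned}
\tfrac12J'&=-\E\sum\nabla(g^2/f_s)\cdot\nabla f_s-\kappa'J\,I(i;\alpha|\theta)\\
&=-\cE(g)+\kappa^2\,\E\sum g^2|\nabla\iota|^2-\kappa'J\,I(i;\alpha|\theta)~,
\end{aligned}
\end{equation}
where the information refers to $g/\sqrt J$.

In $L^2(\varrho)$, let $Q_0,Q_1,Q_2$ be the orthogonal projections onto constants, functions of $i$, and functions of $\alpha$. Then
\[
\nabla\iota=(1-Q_1-Q_2+Q_0)\nabla\log g^2~.
\]
This operator kills constants, and on their complement its spectrum lies in $[-1,1]$. Hence $\E\sum g^2|\nabla\iota|^2\leq4\cE(g)$. Since $-2\kappa'=\mu'(1-4\kappa^2)$, inserting \eqref{eq:lsi} in \eqref{eq:flow} cancels all terms containing $\cE(g)$. What remains is $J'\leq-2\kappa'\eps J\log N$, so $J(t/2)\leq N^{2\eps\kappa(0)}J(0)$.

Now let $\delta\to0$. Then $J(t/2)$ tends to $\E\sum(T_{t/2}\Pi_{i\alpha})^2$, which is the expected number of surviving names. Also $\limsup J(0)\leq N^{1-2\kappa(0)}$, since $\nu_\kappa$ is upper semicontinuous and $f_0\to\Pi$ boundedly in probability. We conclude that $\cF_\ell(t)\leq N^{-(1-\eps)\tanh(\mu't/2)}$. By concavity of $\tanh$, this is the upper bound in \eqref{eq:main}.

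\subsection{Cutting the lattice}\label{sec:cuts}

We turn to the proof of theorem \ref{thm:lsi}, again with $O(\eps)$ in place of $\eps$. Fix a neuron $i$ in layer $\ell$, and set
\[
q=2+\eps~,\qquad d=\min\big(r,\lfloor(1-\eps)r_*\rfloor\big)\geq(1-2\eps)\mu~.
\]
For $1\leq s\leq d$, the \emph{window} $s$ consists of the hidden layers at distance less than $s$ from $\ell$. Its edges are those with at least one endpoint in these layers. We denote their parameters by $\theta_{\rm in}$, and all others by $\theta_{\rm out}$. The \emph{rim} consists of the layers of width $N$ at distance exactly $s$. The \emph{core} consists of $i$, the bias vertex $*$, and the neurons of the narrow layers. Since $s\leq r$, every endpoint of a window edge lies in the window, the rim, or the core.

Consider a diagram of window edges, of size at most $d\log N$. A \emph{hub} is a neuron of the window, other than $i$, whose degree exceeds $\frac1{10}\log N$. There are at most $20d$ hubs. A layer is \emph{crowded} if it has more than $20/\eps$ of them. We call a vertex \emph{sparse} if it belongs to the core or is a hub in an uncrowded layer.

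Take the core, the rim and the hubs as roots, and split the diagram into pieces. For a piece, let $e$ be its size, $v$ its number of movable vertices, and $u$ its number of edges with a sparse endpoint. There are three classes:
\begin{itemize}
\item a piece is \emph{open} if it meets the rim;
\item it is \emph{light} if it is not open, $e\leq d/\eps$, and $e-v-u<d$;
\item otherwise it is \emph{heavy}.
\end{itemize}
The \emph{cost} $c_s(\n)$ is the number of open or heavy pieces. Window diagrams of size greater than $d\log N$ have infinite cost. For a diagram on the whole network, $c_s$ is the cost of its restriction to the window.

Light pieces can be given no cost because they have few types. For a given set of hubs, the number of light types is at most
\begin{equation}\label{eq:count}
e^{O(d)}d^{\,d}\leq(\log N)^{1-\eps/2}~,
\end{equation}
with constants depending on $\eps$ and $k_0$. Indeed, there are $O(d^2)$ types with $v=0$. For $v\geq1$, choose a spanning tree on the movable vertices and assign its vertices to layers, in at most $4^v\cdot2d\cdot2^v$ ways. Assign each of the remaining $e-v+1$ edges to a movable endpoint, and list them in the order of these endpoints. There are $2^{O(e)}$ ways to choose how many belong to each vertex and which of them end at a sparse vertex. Those that do have $O(1)$ possible other endpoints. The rest have $O(d)$ each, and there are $e-v+1-u\leq d$ of them. Since $e\leq d/\eps$, this proves \eqref{eq:count}.

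The following estimate is proved in appendix \ref{sec:hubs}.

\begin{proposition}\label{prop:window}
Let $f=(f_\alpha)_{\alpha\leq N}$ be functions of $\theta_{\rm in}$, invariant under the permutations of the window layers that fix $i$. If all their diagrams have cost at most $n$, then
\begin{equation}\label{eq:window}
\E|f|_q^2\leq N^{o(1)}(q-1)^nM(f)^2~,\qquad M(f)=\Big(\sum_\alpha\|f_\alpha\|_2^q\Big)^{1/q}~.
\end{equation}
\end{proposition}

Let us convert this into a bound on information. Take any such invariant family $f$, now with no restriction on the cost, and normalize it so that the numbers $p_\alpha=\|f_\alpha\|_2^2$ sum to one. Vanishing components may be dropped. Give $(\alpha,\theta_{\rm in})$ the density $f_\alpha^2$. Their mutual information is the mean of $\jmath=\log\big(f_\alpha^2/(p_\alpha|f|^2)\big)$. For every $\lambda$ and $\theta_{\rm in}$,
\begin{equation}\label{eq:tail}
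\sum_{\alpha:\,\jmath>\lambda}p_\alpha\leq e^{-\lambda}~,\qquad\Pr(\jmath>\lambda)\leq\Pr(p_\alpha<e^{-\lambda})\leq Ne^{-\lambda}~.
\end{equation}

For $\lambda\geq\eps\log N$, let $f'$ be the part of $f$ with $q\,c_s\leq\lambda-\eps\log N$. The family $\tilde f_\alpha=p_\alpha^{1/q-1/2}f_\alpha'$ has $M(\tilde f)\leq1$. H\"older's inequality, \eqref{eq:tail}, \eqref{eq:window} and $q-1\leq e^{q-2}$ give
\[
\E\sum_{\alpha:\,\jmath>\lambda}(f'_\alpha)^2\leq e^{-(1-2/q)\lambda}\,\E|\tilde f|_q^2\leq N^{-\eps(1-2/q)+o(1)}~.
\]
By the triangle inequality, $\Pr(\jmath>\lambda)\leq\E|f-f'|^2+o(1)$. Integrate this over $\eps\log N\leq\lambda\leq\log N$. For smaller positive $\lambda$ use the trivial bound, and for larger $\lambda$ use \eqref{eq:tail}. Writing $\hat f_\alpha(\n)$ for the Hermite coefficients, we obtain
\begin{equation}\label{eq:info}
I(\alpha;\theta_{\rm in})\leq\sum_{\alpha,\n}\hat f_\alpha(\n)^2\min\big(q\,c_s(\n),\log N\big)+2\eps\log N~.
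\end{equation}

Now return to the covariant matrix $g$. Permutations of layer $\ell$ fix $\theta_{\rm out}$, so $i$ is uniform given $(\alpha,\theta_{\rm out})$. The chain rule therefore gives
\[
I(i;\alpha|\theta)\leq I(i,\theta_{\rm in};\alpha|\theta_{\rm out})=I(\theta_{\rm in};\alpha|i,\theta_{\rm out})~.
\]
For fixed $i$ and $\theta_{\rm out}$, apply \eqref{eq:info} to the normalized family $g_{i\alpha}(\cdot,\theta_{\rm out})$. Averaging over $\theta_{\rm out}$ and using Parseval's identity,
\begin{equation}\label{eq:onecut}
I(i;\alpha|\theta)\leq\sum_\n p(\n)\min\big(q\,c_s(\n),\log N\big)+2\eps\log N~,\qquad p(\n)=N\sum_\alpha\hat g_{i\alpha}(\n)^2~.
\end{equation}
Here $\n$ runs over diagrams on the whole network. By covariance, $\sum p(\n)=1$ and $\sum p(\n)|\n|=\cE(g)$.

\subsection{Averaging over cuts}

The bound \eqref{eq:onecut} holds for each $s$, and we now average it. The point is that a string pays for all $d$ cuts with its length, while a heavy piece pays for them with its additional edges. We claim that every diagram satisfies
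\begin{equation}\label{eq:average}
\frac1d\sum_{s=1}^d\min\big(q\,c_s(\n),\log N\big)\leq\frac{q(1+\eps)}d\,|\n|+\eps\log N~.
\end{equation}

This is clear if $|\n|>d\log N$. Otherwise call $s$ \emph{good} if no layer at distance $s-1$ is crowded. There are at most $\eps d$ other values of $s$, and they account for the last term. It remains to show that the sum of $c_s(\n)$ over good $s$ is at most $(1+\eps)|\n|$.

Every piece in window $s$ lies in a unique piece of the largest window $d$. If it is not open, it equals that piece and has the same class. Fix a piece of window $d$, with parameters $e,v,u$. Let $k$ be the number of open pieces that it contains, summed over good $s$.

An open piece of window $s$ contains an edge from distance $s-1$ to distance $s$. These edges are all different, so $k\leq e$. Furthermore, an open piece either contains a movable vertex at distance $s-1$, or is a single edge from a root at that distance to the rim. For good $s$ this root is sparse. Hence also $k\leq v+u$.

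If our piece is not heavy, it contributes $k\leq e$ to the sum. If it is heavy, it contributes at most $k+d$. When $e-v-u\geq d$, this is at most $e$. When $e>d/\eps$, it is at most $(1+\eps)e$. Summing over pieces proves \eqref{eq:average}.

Combining \eqref{eq:onecut} and \eqref{eq:average} gives
\[
I(i;\alpha|\theta)\leq\frac{(2+\eps)(1+\eps)}{(1-2\eps)\mu}\,\cE(g)+3\eps\log N~.
\]
This proves theorem \ref{thm:lsi}, and with it theorem \ref{thm:main}.

\section{Discussion}\label{sec:discussion}

We have determined, to leading order in the exponent, how stably the $S_N$ gauge symmetry of \cite{JR} can be fixed in the Gaussian ensemble. A name contains $\log N$ units of information. These can be brought from a wide boundary along a Wilson line, which exposes them to the noise on $r$ links. They can also be read from local clusters of weights, but there are enough distinct clusters only at size $r_*$. Theorem \ref{thm:main} says that no other rule improves on the better of these two, including in the crossover region $r\asymp r_*$.

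The loss of names comes from fixing the gauge in each copy separately. At fixed $r$ and $t$, the argument of regime I gives $x_i\cdot x_j'=e^{-rt}\delta_{ij}+o(1)$ for all $i,j$ with high probability. Someone who holds both networks can therefore match every neuron of the layer. Any canonical form, applied to each network on its own, matches only a fraction $N^{-\tanh(rt/2)+o(1)}$ at best.

The result is asymptotic. At realistic widths $r_*$ is about three, and we make no claim that the corrections are small there. We have not determined the limit of $\cF_\ell(t)$ when $\mu t\log N$ tends to a positive constant, nor treated boundary widths between constant and $N$. We also do not know whether the gauge of regime II can be matched in polynomial time.

Lastly, our time direction contains noise and weight decay but no loss function. Training, as envisaged in \cite{JR} and formulated for residual networks in \cite{HC}, correlates the layers and may single out some neurons. It would be interesting to know whether learned features shorten the distance at which the string breaks.

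\appendix

\section{Hypercontractivity for pieces}\label{sec:pieces}

The inequality \eqref{eq:nelson} charges a factor $q-1$ for each edge. Here we show that, in the absence of hubs, an invariant function is charged only once per piece.

We will twice use the following averaging device. Let $\cP$ be a random structure on the vertices whose law is invariant. Suppose that each diagram of an invariant $f$ is compatible with $\cP$ with probability $\varpi(\n)\geq\varpi$. Let $f^\cP$ keep only the compatible diagrams, with coefficients divided by $\varpi(\n)$. Then $f$ is the average of $f^\cP$, each $f^\cP$ is invariant under the permutations preserving $\cP$, and $\|f^\cP\|_2\leq\|f\|_2/\varpi$. By convexity, a bound on any norm of all the $f^\cP$ also holds for $f$.

\begin{lemma}\label{lem:pieces}
Fix $q\in(2,3]$. In the rooted setting, let $f$ be invariant and of degree at most $(\log N)^2$. Suppose that each of its diagrams has at most $n$ pieces, and no movable vertex of degree above $k=\frac1{10}\log N$. Then, for large $N$,
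\[
\|f\|_q^2\leq8(q-1)^n\|f\|_2^2~.
\]
\end{lemma}

\begin{proof}
Split the movable vertices of each layer at random into $\lceil(\log N)^5\rceil$ nearly equal blocks. Each block has at least $\sqrt N$ elements. A diagram uses at most one vertex per block with probability at least $1/2$. At the price of a factor $4$, we may assume that all diagrams have this property, and that $f$ is invariant within each block. We now integrate out the blocks one at a time.

For the induction we need a larger class of objects. Declare some blocks \emph{marked}. A \emph{marked family} is a collection of polynomials $F_{\mathbf u}$, indexed by the choice $\mathbf u$ of one marked vertex in each marked block, and covariant under permutations within blocks. The diagrams of $F_{\mathbf u}$ obey the degree bound $k$ and use at most one vertex per block. In a marked block they may use only the marked vertex. The \emph{charge} of $F$ is the largest number of pieces without a marked vertex in any of its diagrams. Put $|F|^2=\sum_{\mathbf u}F_{\mathbf u}^2$. We claim that if $K$ blocks remain and the charge is at most $n$, then
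\begin{equation}\label{eq:induct}
\big\||F|\big\|_q^2\leq(1+\delta)^K(q-1)^n\,\E|F|^2~,\qquad\delta=CN^{-(q-2)/10}~.
\end{equation}
Since $K\leq2(\log N)^6$, the case with no marked blocks proves the lemma. For $K=0$ every edge is a piece, and \eqref{eq:induct} is \eqref{eq:nelson}.

For the inductive step choose a block $B$, and take it to be marked if possible. Let $R_v$ be the parameters on the edges at $v\in B$. There are no edges within a layer, so the $R_v$ are independent and identically distributed. We condition on all other parameters, and write $\E_B$ for the conditional expectation.

\emph{Case I: $B$ is marked.} By covariance, $|F|^2=\sum_{v\in B}\psi(R_v)$, with the same function $\psi$ for every $v$. This function is a sum of squares of polynomials of degree at most $k$, so \eqref{eq:nelson} gives $\|\psi\|_2\leq3^k\,\E_B\psi$. As $q\leq4$, bounding the variance of the sum yields
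\begin{equation}\label{eq:caseI}
\big(\E_B|F|^q\big)^{2/q}\leq\big(1+3^k(\#B)^{-1/2}\big)\,\E_B|F|^2\leq(1+\delta)\,\E_B|F|^2~.
\end{equation}

Fix $v\in B$ and expand in Hermite polynomials of $R_v$. A diagram of edges at $v$ is determined by two sets of data. The first is its shape $\omega$, which records the multiplicity towards each root and each block. The second is the neighbour of $v$ in each previously unmarked block that it reaches. Mark those blocks. For fixed $\omega$, the Hermite coefficients, multiplied by $\sqrt{\#B}$, form a marked family $F^\omega$ on the remaining blocks, and
\begin{equation}\label{eq:shapes}
\E_B|F|^2=\sum_\omega|F^\omega|^2~.
\end{equation}
The charge does not increase, because deleting $v$ splits its piece into pieces that each contain a marked neighbour of $v$. Take $L^{q/2}$ norms in \eqref{eq:caseI} and use the triangle inequality in \eqref{eq:shapes}. The inductive hypothesis then gives \eqref{eq:induct}.

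\emph{Case II: no block is marked.} Now $F$ is a single function, of the form $F=F_0+\sum_{v\in B}\psi(R_v)$. Here $F_0=\E_BF$, and $\psi$ is centered and of degree at most $k$. Let $\sigma^2$ be the conditional variance of $F$. The second-order Taylor remainder of $|x|^q$ under an increment $y$ is at most $C|y|^q$, uniformly in $x$. Following Lindeberg, replace the summands one at a time by Gaussians of the same variance. By \eqref{eq:nelson}, this changes $\E_B|F|^q$ by at most
\[
C\sigma^q(q-1)^{qk/2}(\#B)^{1-q/2}\leq C\sigma^qN^{-(q-2)/10}~.
\]
The second inequality in \eqref{eq:nelson} now gives
\[
\big(\E_B|F|^q\big)^{2/q}\leq(1+\delta)\big(F_0^2+(q-1)\sigma^2\big)~.
\]
Expanding $\psi$ as in case I, we get $\sigma^2=\sum_\omega|F^\omega|^2$. This time the piece through $v$ was unmarked, so each $F^\omega$ has charge at most $n-1$. The function $F_0$ has charge at most $n$. Taking $L^{q/2}$ norms completes the induction.
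\end{proof}

\section{Removing hubs and light pieces}\label{sec:hubs}

In this appendix we deduce proposition \ref{prop:window} from lemma \ref{lem:pieces}. Note that $(\E|f|_q^2)^{1/2}$ is a norm, and that all degrees are at most $d\log N\leq(\log N)^2$.

\subsection*{Turning hubs into roots}

The numbers of hubs in the layers of the window can be chosen in $e^{O(d)}=N^{o(1)}$ ways. By the triangle inequality, we may assume that these numbers are the same for all diagrams of $f$.

In each layer of the window, choose a uniformly random set of $\lfloor N/(\log N)^3\rfloor$ neurons other than $i$. Let $\cP$ be their union. Call a diagram compatible if its vertices in $\cP$ are exactly its hubs. This has probability at least $\frac12(2\log^3N)^{-20d}=N^{-o(1)}$. By the averaging device of appendix \ref{sec:pieces}, it suffices to treat $f^\cP$.

Write $f^\cP=\sum_S\xi_S$, where $S\subseteq\cP$ is the set of hubs. For any vertex $v$, the part of a function whose diagrams contain $v$ is centered, conditionally on the edges not at $v$. Applying \eqref{eq:smooth} to each $v\in\cP$ in turn gives
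\begin{equation}\label{eq:hubs}
\E|f^\cP|_q^2\leq(q-1)^{20d}\sum_S\E|\xi_S|_q^2~.
\end{equation}
The $\xi_S$ are orthogonal in each component, and are mapped into one another by permutations of $\cP$. Hence $\sum_SM(\xi_S)^2=M(f^\cP)^2$. It is therefore enough to prove \eqref{eq:window} for a single $\xi=\xi_S$.

This function lives in the rooted setting. Its roots are the core, the rim and $S$, and its movable vertices are the window neurons outside $\cP\cup\{i\}$. All movable degrees are at most $\frac1{10}\log N$.

\subsection*{Turning light pieces into independent Gaussians}

For each light type $\beta$, introduce a new standard Gaussian $Z_\beta$, with ladder operators $z_\beta=\partial/\partial Z_\beta$ and $z_\beta^\dagger=Z_\beta-z_\beta$. We give $Z_\beta$ degree $e_\beta$. Consider the operators
\[
\mathcal A=\sum_{\beta\text{ light}}\big(z_\beta^\dagger a_\beta-a_\beta^\dagger z_\beta\big)~,\qquad
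\mathcal V=\sum_{\beta\text{ light}}\big(Z_\beta D_\beta-X_\beta z_\beta\big)~.
\]
The first is antisymmetric and preserves total degree. It satisfies $[\mathcal A,a_\beta^\dagger]=z_\beta^\dagger$ and $[\mathcal A,z_\beta^\dagger]=-a_\beta^\dagger$. The rotation $\xi^\tau=e^{\tau\mathcal A}\xi$ therefore ends at
\begin{equation}\label{eq:rotated}
\xi^{\pi/2}=\sum_\lambda H_\lambda(Z)\,\xi_\lambda(\theta)~.
\end{equation}
Here $\lambda$ lists the numbers of light pieces of each type. The function $\xi_\lambda$ is obtained from the terms of $\xi$ with light content $\lambda$ by replacing $X_{\cO+\lambda}$ with $X_\cO$.

The second operator is a vector field. Gaussian integration by parts gives $\E[D_\beta F]=\E[X_\beta F]$ and $\E[z_\beta F]=\E[Z_\beta F]$, as in the Malliavin--Stein method \cite{NP}. Hence $\E[\mathcal VF]=0$ for every $C^1$ function $F$ that grows at most polynomially, together with its gradient. If we replace $D_\beta$ by $a_\beta$ and $X_\beta$ by $a_\beta+a_\beta^\dagger$, then $\mathcal V$ becomes $\mathcal A$. Light types have $e_\beta\leq d/\eps\leq\log\log N$. Lemma \ref{lem:fock} and \eqref{eq:count} thus show that $\mathcal A-\mathcal V$ has norm at most $N^{-1/2+o(1)}$ in the relevant degrees.

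The function $\Phi(y)=|y|_q^2$ is $C^1$, with $|\nabla\Phi(y)|\leq2|y|$. Subtracting $\E[\mathcal V\Phi(\xi^\tau)]=0$, we find
\[
\Big|\frac{\rm d}{{\rm d}\tau}\E\,\Phi(\xi^\tau)\Big|=\big|\E\,\nabla\Phi(\xi^\tau)\cdot(\mathcal A-\mathcal V)\xi^\tau\big|\leq N^{-1/2+o(1)}\,\E|\xi|^2~.
\]
By H\"older's inequality, $\E|\xi|^2\leq N^{1-2/q}M(\xi)^2\leq N^{1/3}M(\xi)^2$. Integrating over $\tau$ gives
\begin{equation}\label{eq:transfer}
\E|\xi|_q^2\leq\E|\xi^{\pi/2}|_q^2+M(\xi)^2~.
\end{equation}

\subsection*{Total}

By \eqref{eq:count}, the number of terms in \eqref{eq:rotated} is at most $(1+d\log N)^{(\log N)^{1-\eps/2}}=N^{o(1)}$. Each $H_\lambda(Z)$ is a scalar of $L^2$ norm one, independent of $\theta$. The diagrams of $\xi_\lambda$ contain only open and heavy pieces, and hence at most $n$ pieces in all. Lemma \ref{lem:pieces}, applied to each component, gives
\[
\E|H_\lambda(Z)\xi_\lambda|_q^2=\E|\xi_\lambda|_q^2\leq\Big(\sum_\alpha\|\xi_{\lambda,\alpha}\|_q^q\Big)^{2/q}\leq8(q-1)^nM(\xi)^2~.
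\]
The triangle inequality over $\lambda$, followed by \eqref{eq:transfer} and \eqref{eq:hubs}, proves proposition \ref{prop:window}.

\end{document}
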